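\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,framed}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\title{\bfseries Sharp conditions for hidden convexity in optimal\\
collision-free motion for robot fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

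\begin{abstract}
Fleet planners solve a nonconvex problem, and the global optimality of their
output is usually unknown. For two double integrators moving from rest to rest
under a squared-acceleration objective, the optimal relative motion was recently
shown to be planar and certifiable. We extend this theory to $N$ robots in
obstacle-free $\R^d$, $d\geq2$, with strictly separated endpoints.
The semidefinite relaxation of the problem is exact for all endpoints if and only
if $d\geq2N-2$, and no optimal relative motion spans more than $2N-2$ dimensions.
When only the pairs in a conflict graph are constrained, the relaxation is exact
in every dimension for all endpoints in a hyperplane if and only if the graph is
bipartite. The bipartite result extends to jerk and snap objectives with input
bounds. Under an explicit clearance condition, it also solves the acceleration
problem with all pairs constrained, for two crossing teams of any size that start
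and end at one altitude. In both regimes we compute a collision-free trajectory
within $\varepsilon$ of the global optimum, in time polynomial in the size and
magnitude of the data and in $1/\varepsilon$. The same task is NP-hard for
coplanar endpoints in $\R^3$ and, for general conflict graphs, already when
$d\geq2N-N^\theta$ with any fixed $\theta>0$.
\end{abstract}

\section{Introduction}
A standard way to move a fleet of drones or vessels is to model each robot as a
double integrator and to minimize the total squared acceleration subject to
pairwise separation. Sequential convex programming \cite{augugliaro} and
contact-based optimization \cite{sci} search for stationary trajectories of this
problem, the latter for up to a million robots. Because separation is a nonconvex
constraint, neither method tells whether a cheaper trajectory exists.

For two robots that start and end at rest, Kamm, Terpin, and D'Andrea \cite{ktd}
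answer this question completely. Their catalogue of optimal motions rests on two
structural facts: the optimal relative motion is planar, and the sign of a
quadratic form certifies its global optimality. The two-robot problem thus
behaves like a convex one. Both facts come from the positivity of a scalar Green
kernel. In a fleet, the contact forces act through a graph Laplacian, and an odd
cycle of contacts destroys this positivity. It is therefore unclear which fleets
inherit the hidden convexity of a pair.

Semidefinite relaxations were applied to aircraft conflicts by Frazzoli et al.\
\cite{frazzoli}. For one robot among spherical obstacles, Graesdal et al.\
\cite{graesdal} show that the relaxation amounts to planning in a space of higher
dimension, so that it is exact precisely when additional dimensions do not lower
the cost. We adopt their viewpoint and ask for conditions that can be read off
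the data. General results on semidefinite programs do not supply them. The rank
bounds of Barvinok \cite{barvinok} and Pataki \cite{pataki} grow with the number
of constraints, which is infinite here. Exactness criteria based on sign patterns
and bipartite graphs \cite{kim,sojoudi} require signs that a discretized fourth
derivative does not have. Positivity in a spare coordinate also underlies
uniqueness results for second-order energies \cite{ignat}. On the negative side,
optimal coordination is known to be NP-hard in other models, such as
minimum-time motion on a grid \cite{demaine}.

\begin{framed}
\noindent\textbf{Contributions.}
We give sharp conditions under which rest-to-rest, minimum-acceleration planning
for $N$ robots is equivalent to its convex relaxation.
For arbitrary conflicts, we prove that the threshold is the dimension $2N-2$
(Section~\ref{sec:general}). The proof replaces positivity by a new boundary
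inequality for fourth-order systems.
For bipartite conflict graphs, we prove that one spare dimension suffices for any
$N$, and that no other graph has this property (Section~\ref{sec:bipartite}).
This gives global optima for two teams in three-dimensional level flight, with
all pairs constrained, when near encounters occur only between the teams and away
from the ends of the horizon.
We give an algorithm for both regimes that is polynomial in the size and
magnitude of the data and in the inverse accuracy. We prove NP-hardness when
bipartiteness is dropped and, for general conflict graphs, when the dimension is
slightly below the threshold (Section~\ref{sec:complexity}).
\end{framed}

\section{Results}
We compare the planning problem in $\R^d$ with the same problem in which the
robots may use additional spatial directions between their endpoints. The second
problem is convex. Our results bound the number of additional directions that an
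optimal motion needs. If $\R^d$ already contains that many directions orthogonal
to the relative endpoint positions, the two problems have the same value.

\subsection{Problem formulation}
We scale time and space so that the horizon and the required separation both
equal one. Let $\cH$ be the space of functions $y\in H^2((0,1);\R)$ with
$y=\dot y=0$ at both endpoints, normed by $\norm y_{\cH}=\norm{\ddot y}_{L^2}$.
For vector-valued functions and for families indexed by the robots, squared norms
are summed over all components. For such a family we write $y_{ij}=y_i-y_j$.

\subsubsection{Fleet model}
Let $N\geq2$ and $d\geq2$. The \emph{conflict graph} $\cG$ has the robots as
vertices, and its edge set $E$ lists the pairs that must stay apart. The usual
fleet problem is the case of the complete graph. The endpoints $a_i,b_i\in\R^d$
satisfy $\norm{a_{ij}}>1$ and $\norm{b_{ij}}>1$ for $ij\in E$. With
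$r_{ij}=x_i-x_j$, the trajectories $x_i\in H^2((0,1);\R^d)$ solve
\begin{equation}\label{eq:problem}
\begin{aligned}
J_d\coloneqq\inf_x\ J[x]=\frac12\sum_{i=1}^N\norm{\ddot x_i}_{L^2}^2
\quad\text{s.t.}\quad
&x_i(0)=a_i,\quad x_i(1)=b_i,\quad \dot x_i(0)=\dot x_i(1)=0,\\
&\norm{r_{ij}(t)}\geq1,\quad ij\in E,\quad t\in[0,1].
\end{aligned}
\end{equation}
By the direct method, the infimum is attained whenever it is finite.
The \emph{free cubics} are $\bar x_i=a_i+(b_i-a_i)\sigma$, where
$\sigma(t)=t^2(3-2t)$, and $\bar r_{ij}=\bar x_i-\bar x_j$.
The \emph{correction} $h=x-\bar x$ has components in $\cH$, and integration by
parts gives $J[x]=J[\bar x]+\frac12\norm h_{\cH}^2$.

\subsubsection{Convex relaxation}
For $D\geq d$, identify $\R^d$ with $\R^d\times\{0\}\subseteq\R^D$.
A \emph{lifted trajectory} takes values in some $\R^D$ and has the prescribed
endpoint states. Set $J_\infty\coloneqq\inf_DJ_D$, and call a feasible lifted
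trajectory of cost $J_\infty$ a \emph{lifted minimizer}.

Computing $J_\infty$ is a convex problem. Describe a lifted trajectory by the
projection of $h$ onto $\R^d$ and by the Gram kernel $\inner{h_i(t),h_j(s)}$.
The cost and the squared distances are affine in this description. The set of
descriptions is convex, since the correction
\[
\bigl(\theta h+(1-\theta)h',\ \sqrt{\theta(1-\theta)}\,(h-h')\bigr),
\qquad 0\leq\theta\leq1,
\]
realizes the convex combination of the descriptions of two corrections $h$ and
$h'$. On a time grid this is the standard semidefinite relaxation
(Appendix~\ref{app:algorithm}). We call the relaxation \emph{exact} if
$J_d=J_\infty$.

\subsection{Characterization of hidden convexity}
We first express exactness through the certificate of \cite{ktd}. We then bound
the null space of that certificate for arbitrary conflict graphs, and finally
treat bipartite graphs by a direct construction.

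\subsubsection{Global optimality certificate}
A \emph{multiplier} is a family $\mu=(\mu_{ij})_{ij\in E}$ of finite nonnegative
measures on $[0,1]$, with $\mu_{ji}=\mu_{ij}$. A feasible lifted trajectory is
\emph{stationary} with $\mu$ if
\begin{equation}\label{eq:stationary}
D_t^4x_i=\sum_{j:\,ij\in E}r_{ij}\,\mu_{ij},
\qquad \supp\mu_{ij}\subseteq\{t:\norm{r_{ij}(t)}=1\},
\end{equation}
where $D_t^4$ is the distributional derivative. Strict endpoint separation makes
these supports compact in $(0,1)$. For $y\in\cH^N$, set
\[
Q_\mu[y]\coloneqq\norm y_{\cH}^2-\sum_{ij\in E}\int y_{ij}^2\dd\mu_{ij}.
\]
A stationary trajectory is \emph{certified} if it has a multiplier with
$Q_\mu\geq0$. In that case we call the elements of
$\cK_\mu\coloneqq\{z\in\cH^N:Q_\mu[z]=0\}$ \emph{null modes}.

\begin{proposition}[Certificates and exactness]\label{prop:duality}
A lifted minimizer exists, and there is a multiplier $\mu$ with $Q_\mu\geq0$ with
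which all lifted minimizers are stationary. Conversely, every certified
trajectory is a lifted minimizer. Hence the relaxation is exact if and only if a
certified trajectory exists in $\R^d$. In that case the global minimizers
of~\eqref{eq:problem} are exactly the certified trajectories in $\R^d$.
\end{proposition}

\subsubsection{Arbitrary conflict graphs}\label{sec:general}
Let $V\coloneqq\spn\{a_{ij},b_{ij}:1\leq i<j\leq N\}$ and $p\coloneqq\dim V$.
In each direction orthogonal to $V$, the correction of a lifted minimizer is a
null mode. For two robots a null mode is a scalar function of one sign. For a
fleet no sign structure is available, but the following substitute holds.

\begin{lemma}[Initial jerk of a null mode]\label{lem:jerk}
Let $\mu$ be compactly supported in $(0,1)$ with $Q_\mu\geq0$. Every
$z\in\cK_\mu$ satisfies $\norm z_{L^2}\leq C\norm{z^{(3)}(0)}$, where $C$ is an
absolute constant.
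\end{lemma}

The endpoint jerks of a null mode are the coefficients of a linear relation among
the endpoint positions. By Lemma~\ref{lem:jerk}, this relation is nontrivial.
Each additional direction used by the fleet therefore costs the endpoints one of
the $2N-2$ dimensions that they could span.

\begin{theorem}[Dimension threshold]\label{thm:threshold}
Let $d_*\coloneqq\min\{2N-2,\ p+N-1\}$.
\begin{enumerate}
\item[(i)] For every conflict graph, the relaxation is exact if $d\geq d_*$.
In any dimension, the relative positions of every global minimizer lie in a
linear subspace of dimension at most $d_*$. If $p=2N-2$, the global minimizer is
unique.
\item[(ii)] For the complete graph and every $2\leq d\leq2N-3$, there are
endpoints for which the relaxation is not exact.
\end{enumerate}
\end{theorem}

For $N=2$, part~(i) recovers the planar reduction and the off-axis uniqueness of
\cite[Propositions~2.6 and~2.7]{ktd} for strictly separated endpoints.
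A constant factor more dimensions also removes all nonglobal local minimizers.

\begin{corollary}[Local minimizers]\label{cor:local}
If $d\geq5N-5$, every local minimizer of~\eqref{eq:problem} in the $H^2$ topology
is global.
\end{corollary}

\subsubsection{Bipartite conflict graphs}\label{sec:bipartite}
In dimensions two and three, Theorem~\ref{thm:threshold} covers only two robots,
or three robots with $p=1$ in $\R^3$. Larger fleets need a condition on the
conflicts. Suppose that $\cG$ is bipartite with classes $I_+$ and $I_-$.
Call the endpoints \emph{ordered} if each connected component of $\cG$ has a unit
vector $e\in\R^d$ such that
\[
\inner{e,a_{ij}}\geq0\quad\text{and}\quad\inner{e,b_{ij}}\geq0
\qquad\text{for its edges $ij$ with $i\in I_+$, $j\in I_-$.}
\]
Endpoints in a hyperplane are ordered, with $e$ its normal. This is the case of
\emph{level flight}: all robots start and end at one altitude and may climb or
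descend in between.

\begin{theorem}[One spare dimension]\label{thm:bipartite}
If $\cG$ is bipartite and the endpoints are ordered, the relaxation is exact, for
every $N$ and $d$. If $\cG$ is not bipartite, there are endpoints on a line in
$\R^2$ for which it is not exact.
\end{theorem}

The proof folds all additional coordinates of a robot into the direction $\pm e$.
Folding preserves the size of the corrective acceleration at each instant, so it
applies to other integrator chains and to bounded inputs.

\begin{proposition}[Jerk, snap, and input bounds]\label{prop:order}
Let $k\geq1$. Replace $\ddot x_i$ by $x_i^{(k)}$ in the cost, prescribe arbitrary
endpoint values of $x_i,\ldots,x_i^{(k-1)}$, and let $\bar x_i$ be their Hermite
interpolant. Suppose that $\cG$ is bipartite and that a unit vector $e\in\R^d$
satisfies $\inner{e,\bar r_{ij}(t)}\geq0$ for all $t$ and all edges with
$i\in I_+$. Then every feasible lifted trajectory can be replaced by a feasible
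trajectory in $\R^d$ with the same cost for each robot. If also
$\inner{e,\bar x_i^{(k)}}=0$ for all $i$, the replacement preserves
$\norm{x_i^{(k)}(t)}$ almost everywhere, so exactness persists under bounds
$\norm{x_i^{(k)}(t)}\leq A_i$.
\end{proposition}

We return to~\eqref{eq:problem}. Physical robots must avoid all other robots, not
only their neighbors in a chosen graph. The deviation of a certified trajectory
from the free cubics has a bound that does not depend on $N$, which identifies
the relevant pairs in advance.

\begin{corollary}[All pairs]\label{cor:allpairs}
Let $\cG$ be complete, $0<t_0\leq\frac12$, and $\Lambda\geq1+2(2t_0)^{-3/2}$.
Suppose that $\norm{\bar r_{ij}(t)}\geq\Lambda$ for all pairs and all
$t\notin[t_0,1-t_0]$. Let $\cG_\Lambda$ be the graph of pairs whose free cubics
come closer than $\Lambda$. If $\cG_\Lambda$ is bipartite and the endpoints are
ordered for it, the relaxation of the problem with all pairs constrained is
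exact.
\end{corollary}

For example, the corollary applies to two teams in level flight whose free cubics
come within seven separation radii only across teams and only during the middle
half of the horizon. It limits neither the size of the teams nor the number of
conflicts per robot. Without any clearance condition, one can test the output of
a local planner as follows. The case $N=2$ is the sign test of
\cite[Theorem~2.5]{ktd}.

\begin{proposition}[Two-layer certificate]\label{prop:layers}
Let $x$ be stationary with $\mu$, for any conflict graph. Suppose that there are
signs $\varsigma_i=\pm1$ and a unit vector $e$ such that
$\varsigma_i=-\varsigma_j$, $\varsigma_i\inner{e,r_{ij}(t)}>0$, and
$\varsigma_i\inner{e,\bar r_{ij}(t)}\geq0$ whenever $t\in\supp\mu_{ij}$.
Then $x$ is certified, and hence globally optimal.
\end{proposition}

\subsection{Numerical recovery and its limits}\label{sec:complexity}
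Let the endpoints be rational. Their \emph{magnitude} is the least integer $L$
such that $\norm{a_i},\norm{b_i}\leq L$ for all $i$ and
$\norm{a_{ij}},\norm{b_{ij}}\geq1+1/L$ on $E$. An algorithm is \emph{efficient}
if its running time is polynomial in the input length, $L$, and $1/\varepsilon$.
Our algorithm solves the relaxation on a time grid, folds or projects the result
into $\R^d$, and restores separation between grid times by a small dilation.

\begin{theorem}[Recovery]\label{thm:algorithm}
Suppose that $d\geq2N-2$, or that $\cG$ is bipartite with ordered endpoints, or
that Corollary~\ref{cor:allpairs} applies with given rational $t_0$ and
$\Lambda$. An efficient algorithm computes a piecewise polynomial trajectory in
$\R^d$ that is feasible at all times and costs at most $J_d+\varepsilon$.
\end{theorem}

The hypotheses cannot be weakened much, whatever method is used.

\begin{theorem}[Hardness]\label{thm:hardness}
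Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm approximates $J_d$ within
$\varepsilon$ on either of the following classes:
\begin{enumerate}
\item[(i)] $d=3$, complete conflict graph, and coplanar endpoints, even if all
hypotheses of Corollary~\ref{cor:allpairs} other than bipartiteness hold with
$t_0=\frac14$ and $\Lambda=7$;
\item[(ii)] $d\geq2N-N^\theta$, for any fixed $\theta>0$, with the conflict graph
part of the input.
\end{enumerate}
\end{theorem}

\section{Discussion}
The hidden convexity of two-robot planning is the common first case of two
results for fleets. A pair has threshold dimension $2N-2=2$, and a single edge is
a bipartite graph whose endpoints are always ordered. The first property extends
to all fleets, at the price of a dimension that grows with $N$. The second
extends to arbitrarily large fleets in physical space, at the price of a
condition on their conflicts.

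Three questions remain open. First, we do not know the least dimension in which
all local minimizers are global; we do not expect the constant in
Corollary~\ref{cor:local} to be optimal. Second, our hardness proof near the
threshold uses a conflict graph that is not complete, and our algorithm is
polynomial in $L$ and $1/\varepsilon$ rather than in their logarithms. Third,
folding respects input bounds but not speed or altitude limits, which matter in
practice.

\appendix
\section{Proofs}
\noindent\textbf{Proof roadmap.}
The argument has four parts.
\textbf{(i) Duality.} Convexity of the lifted problem yields one multiplier that
certifies all lifted minimizers.
\textbf{(ii) Reduction.} An identity between two Green kernels bounds the null
modes of this multiplier. For bipartite graphs, folding reduces the dimension
directly.
\textbf{(iii) Sharpness.} Instances whose contacts all occur at $t=\frac12$ can
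be solved explicitly.
\textbf{(iv) Complexity.} Quantitative versions of the reductions give the
algorithm, and fast crossings near $t=\frac12$ encode edge coloring.

\subsection{Additional notation}
For $t\leq s$, put $\alpha=t(1-s)$ and $\beta=s(1-t)$, and define
\[
G(t,s)=\frac{\alpha^2(3\beta-\alpha)}6,\qquad
\widetilde G(t,s)=\frac{\alpha^3(10\beta^2-5\alpha\beta+\alpha^2)}{120}.
\]
Extend both kernels symmetrically. The kernel $G$ is positive on $(0,1)^2$ and is
the reproducing kernel of $\cH$ \cite{ktd}. Thus, for a finite vector measure
$f$, the function $Gf=\int G(\cdot,s)\dd f(s)$ satisfies
$\inner{Gf,y}_{\cH}=\int\inner{y,\dd f}$. Since $G(t,t)\leq1/192$,
\begin{equation}\label{eq:sup}
192\norm{y(t)}^2\leq\norm y_{\cH}^2.
\end{equation}
At $t=\frac12$, equality holds exactly for constant vector multiples of
$\phi\coloneqq192\,G(\cdot,\frac12)$. Direct evaluation gives
$0\leq\phi\leq1$ and $1-\phi\leq3(2\sigma-1)^2$.

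As a function of $t$, $\widetilde G$ is piecewise quintic and vanishes to third
order at both endpoints. Its right branch minus its left branch is
$-(t-s)^5/120$. Hence $\widetilde G$ is the reproducing kernel of $H_0^3(0,1)$
with the norm $\norm{y^{(3)}}_{L^2}$. Since $s-t=\beta-\alpha$, expansion gives
\begin{equation}\label{eq:kernels}
(t-s)^2G(t,s)=\tfrac12\alpha^2\beta^2(\alpha+\beta)-20\,\widetilde G(t,s).
\end{equation}

We write $\psi(t)=t^2(1-t)^2$ and
$B_\mu[y,w]=\sum_{ij\in E}\int y_{ij}w_{ij}\dd\mu_{ij}$.
For vector-valued corrections, $Q_\mu$ is summed over the spatial coordinates.
We also use the variant of~\eqref{eq:problem} in which separation is imposed only
on a closed set $\cT\subseteq[0,1]$. The proofs of
Proposition~\ref{prop:duality}, Theorem~\ref{thm:threshold}(i), and
Proposition~\ref{prop:order} hold for every such $\cT$, with multipliers
supported in $\cT$.

\subsection{Proof of Proposition~\ref{prop:duality}}\label{app:duality}
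Let $x$ be stationary with $\mu$, and let $q$ be any lifted trajectory. Expanding
$J[q]$ and testing~\eqref{eq:stationary} with $q-x$ gives the fleet version of
the cost identity of \cite{ktd},
\begin{equation}\label{eq:identity}
J[q]-J[x]=\frac12Q_\mu[q-x]
+\frac12\sum_{ij\in E}\int\bigl(\norm{q_{ij}}^2-1\bigr)\dd\mu_{ij}.
\end{equation}
Hence every certified trajectory is a lifted minimizer.

\paragraph{The multiplier.}
Give each robot its own additional unit direction $n_i$. For large $A$, the
trajectory $x_i^{\mathrm S}=\bar x_i+A\psi n_i$ satisfies all constraints
strictly. The relaxation is therefore a convex problem with finite value,
constraints in $C(\cT)^E$, and a Slater point. The convex multiplier theorem
\cite[Section~8.3]{luenberger} gives a multiplier $\mu$ such that
\begin{equation}\label{eq:lagrangian}
\cL[x]\coloneqq J[x]-\frac12\sum_{ij\in E}\int\bigl(\norm{r_{ij}}^2-1\bigr)
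\dd\mu_{ij}\geq J_\infty
\end{equation}
for every lifted trajectory, feasible or not. Appending a coordinate $cy$ with
$y\in\cH^N$ adds $\frac12c^2Q_\mu[y]$ to $\cL$. Letting $c\to\infty$ shows that
$Q_\mu\geq0$.

\paragraph{Attainment.}
The form $B_\mu$ is compact on $\cH^N$. Hence $\cK_\mu$ has a finite basis
$z^1,\ldots,z^m$, and $Q_\mu$ is coercive on its orthogonal complement. The
quadratic functional $\cL$ is bounded below, so it has a minimizer $x^\circ$ with
values in $\R^d$, and $\cL[x]=\cL[x^\circ]+\frac12Q_\mu[x-x^\circ]$ for all
lifted $x$.

Take feasible lifted trajectories $x^\nu$ with $J[x^\nu]\to J_\infty$. From
$J_\infty\leq\cL[x^\circ]\leq\cL[x^\nu]\leq J[x^\nu]$ we obtain
$Q_\mu[x^\nu-x^\circ]\to0$. Thus $x^\nu$ differs from
$x^\circ+\sum_{l=1}^mz^l\zeta_l^\nu$ by a term whose $\cH$-norm tends to zero,
where the spatial vectors $\zeta_l^\nu$ are bounded. Orthogonal maps that fix
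$\R^d$ move these vectors into $\R^{d+m}$ and preserve costs and distances.A convergent subsequence gives a lifted minimizer.

Any lifted minimizer $x$ satisfies $J_\infty\leq\cL[x]\leq J[x]=J_\infty$. It
minimizes $\cL$, which gives the equation in~\eqref{eq:stationary}, and
$\cL[x]=J[x]$ gives the support condition. The remaining assertions follow
because $J_d$ is attained when it is finite. \qed

\subsection{Proofs for Section~\ref{sec:general}}
\subsubsection{Proof of Lemma~\ref{lem:jerk}}
Since $z$ minimizes $Q_\mu$, we have $z=Gf$ for the $\R^N$-valued measure
$f_i=\sum_jz_{ij}\mu_{ij}$. In particular, $z$ is cubic near both endpoints.

\paragraph{Reweighting the forces.}
Let $\omega$ be a continuous scalar function on $(0,1)$, and set
$v=G(\omega f)$. The Cauchy--Schwarz inequality for $B_\mu$ and the inequality
$Q_\mu[v]\geq0$ give
\[
\norm v_{\cH}^2=B_\mu[v,\omega z]
\leq\norm v_{\cH}\,B_\mu[\omega z,\omega z]^{1/2}.
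\]
Hence $\norm v_{\cH}^2\leq\int\omega^2\inner{z,\dd f}$. Writing both sides as
double integrals against $G$ and symmetrizing yields
\begin{equation}\label{eq:reweight}
\iint\bigl(\omega(t)-\omega(s)\bigr)^2G(t,s)\inner{\dd f(t),\dd f(s)}\geq0.
\end{equation}

\paragraph{The weight $1/t$.}
For $\omega(t)=1/t$, identity~\eqref{eq:kernels} shows that the kernel
in~\eqref{eq:reweight} equals
\[
\tfrac12\bigl[t(1-t)^2(1-s)^3+s(1-s)^2(1-t)^3\bigr]
-\frac{20\,\widetilde G(t,s)}{t^2s^2}.
\]
Differentiating $z=Gf$ at zero gives
\[
\ddot z(0)=\int s(1-s)^2\dd f(s),\qquad
-z^{(3)}(0)-3\ddot z(0)=\int(1-s)^3\dd f(s).
\]
Set $w=\int\widetilde G(\cdot,s)s^{-2}\dd f(s)$. Then~\eqref{eq:reweight} becomes
\begin{equation}\label{eq:hopf}
-\inner{\ddot z(0),z^{(3)}(0)}\geq3\norm{\ddot z(0)}^2+20\norm{w^{(3)}}_{L^2}^2.
\end{equation}
In particular, both $\norm{\ddot z(0)}$ and $\norm{w^{(3)}}_{L^2}$ are at most
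$\norm{z^{(3)}(0)}$.

\paragraph{Recovering $z$.}
Let $y$ solve $y^{(4)}=z$ with $y(0)=y(1)=\dot y(1)=\ddot y(1)=0$. Then
$\norm y_{C^3}\leq C\norm z_{L^2}$, and the components of $t^2y$ lie in $H_0^3$.
Integration by parts and the reproducing property of $\widetilde G$ give
\[
\norm z_{L^2}^2+\inner{\dot y(0),\ddot z(0)}=\int\inner{y,\dd f}
=\int_0^1\inner{(t^2y)^{(3)},w^{(3)}}\dd t.
\]
Together with~\eqref{eq:hopf}, this yields
$\norm z_{L^2}^2\leq C\norm z_{L^2}\norm{z^{(3)}(0)}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:threshold}(i)}
Take $\mu$ from Proposition~\ref{prop:duality} and a lifted minimizer
$x=\bar x+h$. Let $Z=\{\xi\in\R^N:\sum_i\xi_i=0\}$. The \emph{endpoint map}
\[
\Pi:Z\times Z\to\R^d,\qquad \Pi(\xi,\xi')=\sum_i(\xi_ia_i+\xi_i'b_i),
\]
has range $V$, so its kernel has dimension $2N-2-p$.

Suppose that $z\in\cH^N$ solves $\lambda D_t^4z_i=\sum_jz_{ij}\mu_{ij}$ with
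$\lambda>0$. Summing over $i$ shows that $z$ takes values in $Z$. Stationarity of
$x$ and two integrations by parts, using the zero endpoint velocities, give
\[
\sum_i\int_0^1\ddot z_i\ddot x_i\dd t
=\sum_{ij\in E}\int z_{ij}r_{ij}\dd\mu_{ij}
=\lambda\sum_i\Bigl(\int_0^1\ddot z_i\ddot x_i\dd t
+\bigl[z_i^{(3)}x_i\bigr]_0^1\Bigr).
\]
Equivalently,
\begin{equation}\label{eq:relation}
(1-\lambda)\sum_i\int_0^1\ddot z_i\ddot x_i\dd t
=\lambda\,\Pi\bigl(-z^{(3)}(0),z^{(3)}(1)\bigr).
\end{equation}
For a null mode, $\lambda=1$. By Lemma~\ref{lem:jerk}, the map
$z\mapsto z^{(3)}(0)$ embeds $\cK_\mu$ in $Z$, and the map
$z\mapsto(-z^{(3)}(0),z^{(3)}(1))$ embeds it in $\ker\Pi$. Therefore
\[
\dim\cK_\mu\leq\min\{N-1,\ 2N-2-p\}=d_*-p.
\]

If a spatial vector $n$ is orthogonal to $V$, then $\inner{n,\bar r_{ij}}=0$, and
\eqref{eq:stationary} shows that $(\inner{n,h_i})_i\in\cK_\mu$. This linear map
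from $V^\perp$ to $\cK_\mu$ has rank at most $d_*-p$. Hence all $h_i(t)$, and
with them all $r_{ij}(t)$, lie in a subspace $W\supseteq V$ of dimension at most
$d_*$.

If $d\geq d_*$, choose a linear isometry $O:W\to\R^d$ that fixes $V$. The
trajectory $\bar x+Oh$ lies in $\R^d$ and has the cost and distances of $x$. The
relaxation is thus exact, and every global minimizer is a lifted minimizer to
which the dimension bound applies. For $d<d_*$ that bound is trivial. Finally,
$p=2N-2$ forces $d\geq d_*$ and $\cK_\mu=\{0\}$, so~\eqref{eq:identity} gives
uniqueness. \qed

\subsubsection{Proof of Theorem~\ref{thm:threshold}(ii)}
\begin{lemma}[Midpoint instances]\label{lem:midpoint}
Let $F\subseteq E$ be nonempty, with graph Laplacian $\Delta$ and largest
eigenvalue $\lambda$. Let $y_i,v_i\in\R^D$, where the $v_i$ are distinct and
orthogonal to all $y_j$. Suppose that $\norm{y_{ij}}=1$ on $F$ and
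$\norm{y_{ij}}\geq1$ on $E$. Put $c=y-\Delta y/\lambda$, $a_i=c_i-Kv_i$, and
$b_i=c_i+Kv_i$. For large $K$, every lifted minimizer has positions $y_i+\zeta_i$
at $t=\frac12$, where
\[
\Delta\zeta=\lambda\zeta,\qquad
\norm{y_{ij}+\zeta_{ij}}=1,\quad\inner{\zeta_{ij},v_{ij}}=0\quad(ij\in F).
\]
\end{lemma}
\begin{proof}
Set $x_i=c_i+K(2\sigma-1)v_i+\phi\,(y_i-c_i)$. Since $1-\phi\leq3(2\sigma-1)^2$,
\[
\norm{r_{ij}}^2\geq\norm{y_{ij}}^2+\bigl(K^2\norm{v_{ij}}^2-C\bigr)(2\sigma-1)^2
\]
with $C$ independent of $K$. For large $K$, the trajectory is feasible and its
endpoints are strictly separated. It is stationary with the multiplier that
places mass $192/\lambda$ at $t=\frac12$ on each edge of $F$.
By~\eqref{eq:sup}, $Q_\mu\geq0$, and the null modes are the products of $\phi$
with the $\lambda$-eigenvectors of $\Delta$. By~\eqref{eq:identity}, every lifted
minimizer equals $x+\phi\zeta$ with $\Delta\zeta=\lambda\zeta$, and it has
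contact on $F$ at $t=\frac12$. The distance has zero derivative at a contact, and
$\dot\phi(\frac12)=0$, which gives $\inner{\zeta_{ij},v_{ij}}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Put $n=\lceil(d+1)/2\rceil$. Then $n\leq N-1$ and $1\leq d-n+1\leq n$. Take
robots $0,\ldots,n$, and let $F$ be the star centered at $0$, so that
$\lambda=n+1$ is simple with eigenvector $(-n,1,\ldots,1)$. Let $y_0=0$, and let
$y_1,\ldots,y_n$ be orthonormal with mean $\hat y$. Let $v_0=0$, and let
$v_1,\ldots,v_n$ be distinct nonzero vectors that span a space of dimension
$d-n+1$ orthogonal to all $y_j$.

Then $c_j-c_0=\frac n{n+1}(y_j-\hat y)$. Thus $V$ is spanned by the vectors
$y_j-\hat y$ and $v_j$, $1\leq j\leq n$, and has dimension $d$. After translation
by $-c_0$, the endpoints lie in $V$, which we identify with $\R^d$.

In a lifted minimizer, $\zeta_j-\zeta_0$ does not depend on $j\geq1$. Hence
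$r_{j0}(\frac12)=y_j-\hat y+\xi$ for one vector $\xi$ orthogonal to all $v_j$.
These $n$ relative positions have unit norm, so the numbers
$\inner{y_j-\hat y,\xi}$ are equal. They sum to zero and therefore vanish. It
follows that $\xi\perp V$ and $\norm\xi^2=1/n$. No lifted minimizer lies in $V$,
so $J_d>J_\infty$. Parking the remaining robots far away and far apart does not
change $J_\infty$ and cannot lower $J_d$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:local}}
We use the rotation into spare dimensions familiar from
\cite{bezdek,burer}. Let $x$ be a local minimizer. The variation $\psi x$
satisfies the linearized constraints strictly, so $x$ is stationary with some
multiplier \cite[Theorem~3.9]{bonnans}. The barycenter of a stationary trajectory
is a free cubic, and we subtract it from all trajectories.

Each spatial coordinate $y$ of $x$ now takes values in $Z$, solves
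$D_t^4y_i=\sum_jy_{ij}\mu_{ij}$, and has $\dot y(0)=0$. By uniqueness for this
linear initial value problem, $y$ is determined by
$(y(0),\ddot y(0),y^{(3)}(0))\in Z^3$. Thus $x$ lies in a subspace $W\supseteq V$
of dimension at most $3N-3$.

A lifted minimizer $x^*$ spans at most $2N-2$ dimensions, so a linear isometry
$O$ maps its span into $W^\perp\subseteq\R^d$. Let $O_\theta$ be the rotation of
$V\oplus OV$ that sends each $v\in V$ to $v\cos\theta+Ov\sin\theta$, extended by
the identity. The trajectory $O_\theta^{-1}(x\cos\theta+Ox^*\sin\theta)$ has the
prescribed endpoint states, is feasible, and tends to $x$ as $\theta\to0$. Its
cost is $J[x]\cos^2\theta+J_\infty\sin^2\theta$. Local minimality forces
$J[x]=J_\infty$. \qed

\subsection{Proofs for Section~\ref{sec:bipartite}}
\subsubsection{Proof of Theorem~\ref{thm:bipartite} and
Proposition~\ref{prop:order}}
The next lemma is a pointwise form of the transverse comparison in \cite{ktd}.
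Its proof is the classical sign count for perfect splines \cite{karlin}.

\begin{lemma}[Folding]\label{lem:fold}
Let $Y\in H_0^k((0,1);\R^m)$. There is a scalar $u\in H_0^k(0,1)$ with
$|u^{(k)}|=\norm{Y^{(k)}}$ almost everywhere and $u\geq\norm Y$ everywhere.
\end{lemma}
\begin{proof}
The Hobby--Rice theorem \cite{hobby} states that any $k$ integrable functions are
orthogonal to a common step function $S$ with values $\pm1$ and at most $k$ sign
changes. Apply it to $t^l\norm{Y^{(k)}(t)}$, $0\leq l<k$, and normalize $S$ to
start with $+1$. The $k$-fold primitive $u$ of $S\norm{Y^{(k)}}$ from zero then
lies in $H_0^k$.

For a unit vector $n$, the function $g=u-\inner{n,Y}$ satisfies $Sg^{(k)}\geq0$.
Suppose that $g$ takes a negative value. For $l<k$, the derivative $g^{(l)}$
vanishes at both endpoints. If it takes $l+1$ alternating signs starting with a
negative one, then $g^{(l+1)}$ takes $l+2$ such signs, on ordered sets of
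positive measure. By induction, $g^{(k)}$ and hence $S$ take $k+1$ alternating
signs starting with a negative one. This requires $k+1$ sign changes of $S$,
which is impossible. Thus $u\geq\inner{n,Y}$ for all $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Write the lifted correction as $h_i=g_i+Y_i$, where $g_i$ is its projection onto
$e^\perp\cap\R^d$. Fold $Y_i$ into $u_i$, and replace $h_i$ by $g_i\pm u_ie$ for
$i\in I_\pm$. The Hermite interpolant is orthogonal to $H_0^k$ for the cost inner
product, so the cost of each robot is unchanged. On an edge with $i\in I_+$, put
$\delta=\inner{e,\bar r_{ij}}\geq0$. The component of $r_{ij}$ in
$e^\perp\cap\R^d$ is unchanged, and the remaining component has new length
\[
\delta+u_i+u_j\geq\norm{\delta e+Y_i-Y_j}.
\]
Feasibility is therefore preserved. If $\inner{e,\bar x_i^{(k)}}=0$, then
$\norm{x_i^{(k)}}^2=\norm{\bar x_i^{(k)}+g_i^{(k)}}^2+\norm{Y_i^{(k)}}^2$ holds
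pointwise both before and after the replacement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bipartite}]
The problem splits over the components of $\cG$, and $\bar r_{ij}(t)$ is a convex
combination of $a_{ij}$ and $b_{ij}$. Proposition~\ref{prop:order} with $k=2$
gives the first assertion.

If $\cG$ is not bipartite, let $F$ be a shortest odd cycle, on robots
$1,\ldots,\ell$. It has no chords. Let $y_j$ be the points
$\exp(\mathrm i\pi j(\ell-1)/\ell)$ of $\mathbb C=\R^2$, scaled so that
consecutive points have distance one. Their coordinates are top eigenvectors of
the cycle Laplacian, so $c=0$ in Lemma~\ref{lem:midpoint}. Take $v_j=jv$, with
$v\neq0$ orthogonal to all $y_j$. The endpoints lie on the line $\R v$, on which
we also park the other robots far away.

At $t=\frac12$, the relative positions of a lifted minimizer along $F$ are unit
vectors orthogonal to $v$. In a plane containing $v$ there are only two such
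vectors, and an odd number of them cannot sum to zero. Hence $J_2>J_\infty$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:allpairs}}
Impose separation only on $\cG_\Lambda$ and for $t\in\cT=[t_0,1-t_0]$. By
Proposition~\ref{prop:order}, the relaxation of this subproblem is exact, so it
has a certified minimizer $x=\bar x+h$ in $\R^d$. Put $\mu_i=\sum_j\mu_{ij}$.
Testing $Q_\mu\geq0$ on robot $i$ alone gives
$\int y^2\dd\mu_i\leq\norm y_{\cH}^2$ for $y\in\cH$.

Let $\chi\in\cH$ equal one on $\cT$ and be cubic on each remaining interval, so
that $\norm\chi_{\cH}^2=24/t_0^3$. Stationarity and the Cauchy--Schwarz
inequality give
\[
\norm{h_i}_{\cH}^2=\sum_j\int\inner{h_i,r_{ij}}\dd\mu_{ij}
\leq\int\chi\norm{h_i}\dd\mu_i\leq\norm\chi_{\cH}\norm{h_i}_{\cH}.
\]
With~\eqref{eq:sup}, we obtain
\begin{equation}\label{eq:local}
\norm{h_i}_{\cH}^2\leq24/t_0^3,\qquad
\norm{h_i(t)}\leq(2t_0)^{-3/2}\leq(\Lambda-1)/2.
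\end{equation}
The free distance is at least $\Lambda$ in every omitted constraint, so $x$
satisfies all of them. It is thus certified for the complete graph. \qed

\subsubsection{Proof of Proposition~\ref{prop:layers}}
On $\supp\mu_{ij}$, put $w^{ij}=w^{ji}=\varsigma_i\inner{e,r_{ij}}>0$. Set
$\nu_i=\sum_jw^{ij}\mu_{ij}$ and $u_i=\varsigma_i\inner{e,h_i}$. Stationarity
gives $u_i=G\nu_i$, which is positive on $(0,1)$ unless $\nu_i=0$. The hypothesis
on $\bar r_{ij}$ gives $u_i+u_j\leq w^{ij}$ on $\supp\mu_{ij}$. Since
$y_{ij}^2\leq(u_i+u_j)(y_i^2/u_i+y_j^2/u_j)$ there,
\[
B_\mu[y,y]\leq\sum_iI_i,\qquad I_i\coloneqq\int\frac{y_i^2}{u_i}\dd\nu_i.
\]
Put $g=y_i/u_i$ and $v=G(g\nu_i)$. Positivity of $G$ and
$2g(t)g(s)\leq g(t)^2+g(s)^2$ give $\norm v_{\cH}^2\leq I_i$. Hence
$I_i=\inner{y_i,v}_{\cH}\leq\norm{y_i}_{\cH}I_i^{1/2}$, so
$I_i\leq\norm{y_i}_{\cH}^2$ and $Q_\mu\geq0$. \qed

\subsection{Proofs for Section~\ref{sec:complexity}}
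\subsubsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}
The letter $P$ denotes positive polynomials in $N,d,L$ that may change from line
to line. We produce a feasible trajectory of cost at most $J_\infty+P\eta$ for
any $\eta\leq1/P$, in time polynomial in the input length, $L$, and $1/\eta$.
Choosing $\eta=\min\{\varepsilon,1\}/P$ then proves the theorem.

\paragraph{Restoring feasibility.}
The free cubics have distance at least $1+1/(2L)$ on $E$ within time $1/(5L)$ of
the endpoints. Hence the trajectory $x^{\mathrm S}$ of
Appendix~\ref{app:duality}, with $A=P$, has cost at most some $U=P$ and squared
distances at least $1+1/P$.

Every trajectory of cost at most $U+1$ has positions and speeds bounded by $P$.
It therefore satisfies the constraints within a time $t_1=1/P$ of the endpoints.
If its distances are at least $1-\vartheta$ on $E$, with $\vartheta\leq\frac12$,
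multiplication by $1+2\vartheta\psi(t)/\psi(t_1)$ makes it feasible. This
\emph{repair} preserves the endpoint states and adds at most $P\vartheta$ to the
cost. It also absorbs the errors from approximating square roots in the
corrections below by rationals.

\paragraph{The sampled relaxation.}
Let $\cT\subset(0,1)$ be a uniform rational grid of mesh $\eta$. Orthogonal
projection onto $\spn\{G(\cdot,t):t\in\cT\}$ preserves the grid values of a
correction and does not increase its norm. Let the columns of $H$ be the
$\R^d$-parts of the vectors $h_i(t)$, $t\in\cT$, and let $X$ be the Gram matrix
of the full vectors. Write $X_{ii}$ for its block belonging to robot $i$, and
$\mathbf G=(G(t,s))_{t,s\in\cT}$. The relaxation on $\cT$ is the semidefinite
program
\[
\min\ J[\bar x]+\frac12\sum_i\operatorname{tr}(\mathbf G^{-1}X_{ii})
\quad\text{s.t.}\quad
\begin{pmatrix}I&H\\H^{\mathsf T}&X\end{pmatrix}\succeq0,\quad
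\norm{r_{ij}(t)}^2\geq1\quad(ij\in E,\ t\in\cT),
\]
whose last constraints are affine in $(H,X)$. Its value is at most $J_\infty$.

Capping the cost at $U+1$ bounds the feasible set. Adding a small multiple of the
identity to the matrix $X$ of $x^{\mathrm S}$ gives an explicit interior ball.
The ellipsoid method \cite{gls} therefore finds, in polynomial time, a feasible
point within $\eta^3$ of the optimal value. Factoring $X-H^{\mathsf T}H$ gives a
lifted spline $\hat x$. By the speed bound, feasibility on the grid implies
distances of at least $1-P\eta$ at all times.

\paragraph{Bipartite graphs.}
Find the direction $e$ of each component by linear programming. Apply the
replacement in the proof of Proposition~\ref{prop:order} to $\hat x$, taking for
$u_i$ the function of least $\cH$-norm with $u_i\geq\norm{Y_i}$ on $\cT$. This is
a finite convex quadratic program, and Lemma~\ref{lem:fold} gives
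$\norm{u_i}_{\cH}\leq\norm{Y_i}_{\cH}$. The result lies in $\R^d$, is feasible on
the grid, and costs no more than $\hat x$. Repair it.

In the setting of Corollary~\ref{cor:allpairs}, use $\cG_\Lambda$ and a grid in
$[t_0,1-t_0]$. Replace the cost cap by the affine constraints
$\norm{h_i}_{\cH}^2\leq24/t_0^3$. The minimizer satisfies them
by~\eqref{eq:local}, and $h_i=\frac45\chi n_i$ is strictly feasible. The
replacement preserves these bounds, so the omitted constraints hold before the
repair.

\paragraph{High dimension.}
Let $d\geq2N-2$. Increasing each singular value of $\Pi$ by $\eta$ and rounding
moves the endpoints by at most $2\eta$ and makes the least singular value at
least $\eta/2$. Adding the difference of the free cubics and repairing transfers
trajectories between the two instances at extra cost $P\eta$. It therefore
suffices to treat the perturbed instance.

By Theorem~\ref{thm:threshold}(i), its sampled problem has a certified minimizer
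$x^*$ in $\R^d$, with the multiplier $\mu$ of Proposition~\ref{prop:duality}.
Evaluating~\eqref{eq:lagrangian} at $x^{\mathrm S}$ bounds the total mass of
$\mu$ by $P$. Let $z$ maximize $B_\mu[z,z]$ subject to $\norm z_{\cH}=1$, with
maximum $\lambda\leq1$. If $\lambda\geq\frac12$, then
\[
\tfrac12\leq P\sup_t\norm{z(t)}^2\leq P\norm z_{L^2}\norm{\dot z}_{L^2}
\leq P\norm z_{L^2}.
\]
Since $z$ is a null mode for $\mu/\lambda$, Lemma~\ref{lem:jerk} gives
$\norm{z^{(3)}(0)}\geq1/P$. Now~\eqref{eq:relation} yields
$(1-\lambda)\sqrt{2U}\geq\eta/P$.

In all cases, $Q_\mu\geq(\eta/P)\norm\cdot_{\cH}^2$. By~\eqref{eq:identity},
$\norm{\hat x-x^*}_{\cH}\leq P\eta$. Projecting $\hat x$ onto $\R^d$ thus changes
its distances by at most $P\eta$ and does not increase its cost. Repair the
projection. \qed

\subsubsection{Proof of Theorem~\ref{thm:hardness}}
It is NP-complete to decide whether the edges of a cubic graph have a proper
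coloring with three colors \cite{holyer}. Take such a graph on $\{1,\ldots,\nu\}$
with $n=3\nu/2$ edges, and introduce one \emph{core} robot per edge. Two core
robots are \emph{adjacent} if their edges meet. Each vertex defines a
\emph{triple} of mutually adjacent robots, and each core robot lies in two
triples.

Let $K$ be a sufficiently large fixed power of $N$, and put
$u(t)=K(2\sigma(t)-1)$. We write $o(1)$ for quantities bounded in norm by
$CN^CK^{-c}$, with absolute constants $C,c>0$.

\paragraph{Construction (i).}
The robot of the edge $\{l,m\}$ has the free cubic
\[
K^2\bigl((l+m)u-lm\bigr)e_1+K\bigl((l^2+lm+m^2)u-lm(l+m)\bigr)e_2
\]
in $\R^3$. Without the factors $K^2$ and $K$, its graph over $u$ is the line
through the points $(l,l^2,l^3)$ and $(m,m^2,m^3)$. Adjacent robots therefore
meet when $u$ equals their common vertex.

No four points of the moment curve are coplanar. Hence the unscaled relative
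position of two nonadjacent robots is $uA+A'$, with linearly independent
$A,A'\in\mathbb Z^2$ and $\norm A\leq5\nu^2$. Their free cubics stay at least
$K/(5\nu^2)$ apart. For large $K$, all approaches within distance $7$ occur in
$[\frac14,\frac34]$.

\paragraph{Construction (ii).}
Add $M$ \emph{blockers}, so that $N=n+M$. Work in dimension $d=3+2M$, with
orthonormal basis $e_1,e_2,e_3,f_1,\ldots,f_M,g_1,\ldots,g_M$. Core robot $i$ has
the free cubic $iue_1$. Blocker $l$ has the free cubic $\rho f_l+ug_l$, where
$\rho$ is rational and $0\leq\rho-\sqrt{2/3}\leq1/K$. Constrain the adjacent core
pairs and all core--blocker pairs. Since $d=2N-2n+3$, a value of $M$ polynomial
in $n$ gives $d\geq2N-N^\theta$.

In both constructions the magnitude $L$ is polynomial in $N$. Call adjacent pairs
and core--blocker pairs \emph{close}. The free relative position of a close pair
is $c_0+(u-u_0)v$, with $c_0\perp v$, $\norm{c_0}\leq1$, $\norm v\geq1$, and
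$|u_0|\leq\nu$. For adjacent pairs, $c_0=0$, and $v$ makes an angle of at most
$3\nu/K$ with the $e_1$-axis.

\paragraph{From a coloring to a trajectory.}
Identify the colors with the vertices of a centered equilateral triangle of side
one in $\spn\{e_2,e_3\}$. Give a core robot of color $\zeta_i$ the correction
$(1+\vartheta)\phi\zeta_i$, where $\vartheta=CN/K$, and give the blockers none.
A close pair is separated when $|u-u_0|\geq3$. At all other times,
$\phi\geq1-3(\nu+3)^2/K^2$, and the component of its relative position orthogonal
to $v$ has norm at least one. The other constrained pairs remain far apart. Since
$\norm{\zeta_i}^2=\frac13$ and $\norm\phi_{\cH}^2=192$,
\[
J_d\leq J[\bar x]+32n+K^{-1/2}.
\]

\paragraph{From a trajectory to a coloring.}
Suppose that a feasible trajectory costs at most $J[\bar x]+32n+3K^{-1/2}$, and
put $w_i=h_i(\frac12)$. By~\eqref{eq:sup}, $\sum_i\norm{w_i}^2\leq n/3+o(1)$,
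where the sum includes the blockers. Moreover, $\norm{\dot h_i}\leq C\sqrt N$.
For a close pair, evaluate the separation constraint at the time when $(u-u_0)v$
cancels the component of $w_{ij}$ along $v$. This time is $\frac12+o(1)$, so
\begin{equation}\label{eq:static}
\norm{c_0+w_{ij}}^2-\inner{w_{ij},v}^2/\norm v^2\geq1-o(1).
\end{equation}
For each triple $T$, we have the identity
\[
3\sum_{i\in T}\norm{w_i}^2=\Bigl\lVert\sum_{i\in T}w_i\Bigr\rVert^2
+\sum_{\{i,j\}\subset T}\norm{w_{ij}}^2.
\]
Summed over the triples, the left side is at most $3\nu+o(1)$.
By~\eqref{eq:static}, each of the $3\nu$ terms $\norm{w_{ij}}^2$ is at least
$1+\inner{w_{ij},e_1}^2-o(1)$. All these bounds are therefore tight up to $o(1)$.
Thus the $w_i$ of each triple sum to $o(1)$, every blocker has $w_l=o(1)$, and
every core robot has $\norm{w_i}^2=\frac13+o(1)$ and $\inner{w_i,e_1}=o(1)$.

For core robot $i$ and blocker $l$, inequality~\eqref{eq:static} now reads
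\[
2\rho\inner{w_i,f_l}+\frac{\inner{w_i,g_l}^2}{1+i^2}\leq o(1).
\]
Summing over a triple gives $\inner{w_i,g_l}=o(1)$. The three numbers
$\inner{w_i,f_l}$ are each at most $o(1)$ and sum to $o(1)$, so each is $o(1)$.
Each blocker thus removes two dimensions from all core robots.

In both constructions, the core vectors $w_i$ lie within $o(1)$ of the circle of
radius $1/\sqrt3$ in $\spn\{e_2,e_3\}$, and adjacent ones are separated by an
angle of at least $2\pi/3-o(1)$. Modulo $2\pi/3$, the $n$ polar angles leave a
gap of length at least $2\pi/(3n)$. Cut the circle at the three copies of this
gap. Angles in the same remaining arc differ by at most $2\pi/3-2\pi/(3n)$, so
the three arcs define a proper coloring.

Approximating $J_d$ within $\varepsilon=K^{-1/2}$ therefore decides colorability.
\qed

\end{document}
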